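# Uncomputable Sample Size and Undecidable Existence Conditions for Koopman–Luenberger Observers

Claude

*Autonomous unpublished manuscript*

**Abstract—** A Koopman–Luenberger observer is obtained from an operator Lyapunov inequality, and its version learned from $n$ trajectories is a linear filter of order $n$. We prove three limits on making this theory effective. All concern observable systems with exactly known models in a fixed, large dimension. First, for a family of polynomial systems on one compact region, the least order of a linear time-invariant observer with worst-case asymptotic root-mean-square error at most $1/10$ is, up to constant factors, the least squared norm of a solution of a Diophantine system. Hence *no computable function bounds the necessary sample size*, even when arbitrarily accurate linear observers exist. Second, Koopman exponential detectability on a Sobolev space is undecidable for polynomial dynamics and outputs, and it implies no computable bound on the transient. Third, for rational systems with one measured state, Koopman approximate observability is undecidable, and feasibility of the Lyapunov inequality on a Sobolev space is *$\Sigma^0_2$-complete*. No computable sequence of tests decides feasibility even in the limit.

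**Index Terms—** Koopman operator, observability, observer synthesis, lower bounds, undecidability.

## I. Introduction

Koopman operators represent a nonlinear flow by a linear one on a function space, which invites the use of linear observer design [2]–[4]. Tang [1] recently developed such a design on Sobolev-type reproducing kernel Hilbert spaces. Only the finite-dimensional state readout has to converge, and the gain solves an operator Lyapunov inequality. A sample of $n$ trajectories reduces the inequality to a semidefinite program and yields an observer of order $n$. Under feasibility, dissipativity and exponential stability assumptions, [1, Th. 6] bounds the mean squared error on $[0,\theta]$ by a multiple of $\varepsilon+1/\theta$, with probability $1-\delta$, once $n>n_{\varepsilon,\delta}$.

Three improvements of this theory suggest themselves.

1. *A sample size without stability.* The stability assumption is described in [1] as unnecessary. One would like to compute a sufficient sample size whenever accurate linear observers exist.
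2. *An explicit transient.* The synthesis in [1] presupposes Koopman exponential detectability. Under this property, one would like to compute the constant in front of $1/\theta$.
3. *A test of the hypotheses.* The relation to geometric observability is left open in [1]. One would like an analogue of the rank test [5], or at least finite programs whose feasibility verdicts are eventually correct.

This paper shows that none of the three is possible in general. Every system constructed below is observable in the ordinary sense, so the difficulty comes from requiring a linear observer.

*a) Related work:* Ordinary observability of polynomial systems is decidable [6]. The Koopman observability tests in [1] and [3] involve all modes of a spectral expansion. Exact linear observers of a *prescribed* order are characterized by a finite condition in [7]. Impossibility theorems for Koopman spectra were proved in [8], [9] for dynamics accessible through samples, whereas our algorithms receive the exact equations. Lyapunov stability [10] and global asymptotic stability [11] of polynomial vector fields were recently shown to be undecidable. Those results do not concern observer order or systems already known to be observable.

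Buser and Scarpellini [12] stored computably enumerable sets in the Fourier coefficients of functions generated by differential equations. Denef and Lipshitz [13] encoded Diophantine equations in power series. We claim neither idea, nor the use of theta series for this purpose. Our construction adds a rigidity property: every trajectory that stays in a full-dimensional ball carries exactly the desired theta functions, so no special initial condition is prescribed. We also use a standard time change that freezes the boundary (compare [10]) and an elementary form of Zolotarev's degree bound [14].

*b) Contributions of this work:*

1. A polynomial flow is constructed whose trapped trajectories compute a weighted count of Diophantine solutions (Section III).
2. For a family of polynomial systems, the least order of a linear observer with a fixed worst-case error is determined up to constant factors. It has no computable bound (Section IV-A).
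3. Koopman exponential detectability on $H^s$ is undecidable for polynomial dynamics and outputs, and gives no computable transient bound (Section IV-B).
4. For rational systems, Koopman approximate observability, detectability and strong detectability are undecidable. Feasibility of the Lyapunov inequality on $H^s$ is $\Sigma^0_2$-complete (Section V).

*c) Notation:* We write $\mathbb N=\{1,2,\dots\}$ and $\mathbb T=\{\xi\in\mathbb C:|\xi|=1\}$. Coordinate functions are $e_j$ and standard basis vectors are $\mathsf e_j$. The Euclidean and $\ell^1$ norms are $|\cdot|$ and $|\cdot|_1$. In a monomial $\xi^\alpha$, a negative exponent means the corresponding power of the complex conjugate. A complex state counts as two real states. The relation $a\lesssim b$ means $a\le\mathrm{const}\cdot b$.

## II. Preliminaries on Koopman Observers and Diophantine Sets

Consider the system
$$\dot x=f(x),\qquad y=h(x)\in\mathbb R^m \tag{1}$$
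with flow $S^t$ on a *region* $\mathbb X\subset\mathbb R^d$. By this we mean a semialgebraic, forward-invariant closure of a bounded Lipschitz domain. The maps $f,h$ are polynomial, or rational without poles on $\mathbb X$. All coefficients are real algebraic numbers, so a system is a finite input to an algorithm.

### A. Koopman Observability and Linear Observers

Fix an integer $s>d/2$ and let $Z=H^s(\mathbb X)$. Where stated, $Z$ may instead be the linear–radial space $\mathring H^s=\{\sum_je_jg_j:g_j\in H^s\}$ of [1], with squared norm $\inf\sum_j\|g_j\|^2$. Let $\kappa_x\in Z$ represent evaluation at $x$. Put $K^tg=g\circ S^t$ and $T^t=K^{t*}$, and let $A$ generate $T^t$. Define
$$C\eta=(\langle h_j,\eta\rangle)_{j\le m},\qquad E\eta=(\langle e_j,\eta\rangle)_{j\le d}.$$
For a bounded gain $L:\mathbb R^m\to Z$, let $\check T^t$ be generated by $A-LC$.

**Definition 1** ([1]). The system is

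- *Koopman approximately observable* in time $\tau\in(0,\infty]$ ($\mathsf{KAO}_\tau$) if $CT^t\eta=0$ on $[0,\tau)$ implies $E\eta=0$;
- *Koopman detectable* ($\mathsf{KD}$) if $CT^t\eta\equiv0$ implies $ET^t\eta\to0$;
- *Koopman strongly detectable* ($\mathsf{KSD}$) if some $L$ gives $E\check T^t\eta\to0$ for all $\eta$;
- *Koopman exponentially detectable* ($\mathsf{KED}$) if some $L$ makes $\|E\check T^t\|$ decay exponentially.

We have $\mathsf{KED}\Rightarrow\mathsf{KSD}\Rightarrow\mathsf{KD}$, because $CT^t\eta\equiv0$ implies $\check T^t\eta=T^t\eta$. With its rate constant scaled to one, the operator Lyapunov inequality of [1] is
$$2\langle A\eta,P\eta\rangle-2\langle Y^*\eta,C\eta\rangle+|E\eta|^2\le0,\qquad\eta\in\mathcal D(A). \tag{2}$$
We call it *feasible* if it holds with a bounded $P\succeq0$ and $Y=PL$ for a bounded $L$. Its *convex relaxation*, which is the form discretized in [1], allows any bounded $Y$.

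**Definition 2.** A *linear observer* is a rule
$$\hat x(t)=w(t)+Dy(t)+\int_0^tG(t-t')y(t')\,\mathrm dt',$$
where $w,D,G$ do not depend on $x(0)$, and $w,G$ are continuous and exponentially bounded. It has *order* $n$ if $G(t)=\mathsf C\,\mathrm e^{t\mathsf A}\mathsf B$ with $\mathsf A\in\mathbb R^{n\times n}$. Its *error* is $\sup_{x(0)\in\mathbb X}\|\hat x-x\|_{\rm av}$, where
$$\|e\|_{\rm av}^2=\limsup_{\theta\to\infty}\frac1\theta\int_0^\theta|e(t)|^2\,\mathrm dt .$$

No stability is required of the observer. The ideal observer of [1] is a linear observer for every kernel and bounded gain. The observer that [1] learns from $n$ trajectories has order $n$, whatever the sample and the tuning parameters.

### B. Diophantine Encodings

We abbreviate "computably enumerable" to c.e. A set is $\Sigma^0_2$ if membership has the form $\exists a\,\forall b$ followed by a decidable condition. We use three published results.

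- **(F1)** Every c.e. set $\mathcal R\subseteq\mathbb N$ is the set of $k$ for which some fixed integer polynomial equation $\Pi(k,\alpha)=0$ has an integer solution [15].
- **(F2)** Let $\mathcal R\subseteq\mathbb N^2$ be c.e., with sections $\mathcal R_k=\{j:(k,j)\in\mathcal R\}$. There are $q\ge2$ and an integer polynomial $\Pi$ such that $p_k(\alpha)=\Pi(k,\alpha,2^{\alpha_1},\dots,2^{\alpha_q})$ has exactly $|\mathcal R_k|$ zeros in $\mathbb N^q$ for each $k$. This is Matiyasevich's single-fold exponential representation [16], with $j$ counted among the unknowns.
- **(F3)** For a universal c.e. set $\mathcal R\subseteq\mathbb N^2$, emptiness of $\mathcal R_k$ is undecidable and finiteness is $\Sigma^0_2$-complete. The indicator of a $\Sigma^0_2$-complete set is not a pointwise limit of a computable sequence of $0$–$1$ functions [17].

**Lemma 1.** For every c.e. set $\mathcal R\subseteq\mathbb N$ there are $M_0,M_j,N_j\in\mathbb Z^r$ ($1\le j\le q$), with each pair $M_j,N_j$ linearly independent, such that $k\in\mathcal R$ if and only if
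$$M_0+\sum_{j=1}^q(\alpha_jM_j+\alpha_j^2N_j)=k\mathsf e_1 \tag{3}$$
has a solution $\alpha\in\mathbb Z^q$. The first equation in (3) is $\alpha_1=k$.

*Proof:* In (F1), replace $k$ by a new unknown $\alpha_1$ and impose $\alpha_1=k$. Introduce an unknown for every intermediate sum and product. Replace each equation $c=ab$ by $c'=a+b$ and $2c=c'^2-a^2-b^2$. Finally, give every unknown $a$ a twin $a'$, and impose both $a=a'$ and $a^2=a'^2$. These two rows give the linear independence. ∎

Let $\mu(k)\ge1$ be the least value of $|\alpha|^2$ over the solutions of (3), with $\mu(k)=\infty$ if there is none. Define
$$a_k=\sum_{\alpha\text{ solves (3)}}4^{-|\alpha|^2},\qquad\text{so that}\qquad4^{-\mu(k)}\le a_k\le3^q\,2^{-\mu(k)}. \tag{4}$$
The upper bound uses $\sum_{l\in\mathbb Z}2^{-l^2}<3$. If $\mathcal R$ is undecidable, no computable function bounds $\mu$ on $\mathcal R$, since otherwise a finite search would decide membership.

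Our frequency vector is $\omega=(1,2^{1/r},\dots,2^{(r-1)/r})$. For nonzero $M\in\mathbb Z^r$, the field norm of $M\cdot\omega$ is a nonzero integer, which gives Liouville's inequality
$$|M\cdot\omega|\gtrsim|M|^{1-r}. \tag{5}$$

## III. A Polynomial Flow That Counts Solutions

### A. Rigidity of Theta Trajectories

The number $a_k$ is a Fourier coefficient of a product of theta functions. We first generate one factor by a polynomial differential equation. Throughout, $\xi(t)=(\mathrm e^{i(\varphi_j+t\omega_j)})_{j\le r}$ is an orbit on $\mathbb T^r$ with an arbitrary phase $\varphi$.

**Lemma 2.** Let $M,N\in\mathbb Z^r$ be linearly independent, and put
$$\Theta(\xi)=\sum_{l\in\mathbb Z}4^{-l^2}\xi^{lM+l^2N}.$$
There are a polynomial vector field $V$ on $\mathbb C^6$ with algebraic coefficients, a continuous map $X^*:\mathbb T^r\to\mathbb C^6$ with first component $\Theta$, and $\delta>0$ with the following properties.

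(i) The curve $X^*(\xi(t))$ solves $\dot X=V(X)$.

(ii) Suppose that a solution satisfies $|X(t)-X^*(\xi(t))|\le\delta$ for all $t\ge0$. Let $W$ be its first component. If $W\xi^{-lM-l^2N}$ has time average $4^{-l^2}$ for $l=0,\pm1$, then $W(t)=\Theta(\xi(t))$ for all $t\ge0$.

*Proof: Step 1: the vector field.* Use coordinates $(W,\lambda_1,\lambda_2,p_0,p_1,p_2)$ and define a derivation $\mathsf D$ by
$$\mathsf D(W,\lambda_1,\lambda_2,p_0,p_1,p_2)=(W\lambda_1,\ \lambda_2,\ -p_1,\ p_1,\ p_2,\ 12p_0p_1).$$
With $J=\frac43p_2+2\lambda_1p_1+4\lambda_2p_0$, define a second derivation $\mathsf H$ by
$$\mathsf HW=W(\lambda_2+\lambda_1^2),\qquad\mathsf H\lambda_j=\mathsf D^j(\lambda_2+\lambda_1^2),\qquad\mathsf Hp_j=\mathsf D^jJ.$$
Put $V=i\omega_M\mathsf D+i\omega_N\mathsf H$, where $\omega_M=M\cdot\omega$ and $\omega_N=N\cdot\omega\ne0$. Direct differentiation gives
$$\begin{aligned}
\mathsf DJ&=12p_0p_1+6\lambda_2p_1+2\lambda_1p_2=-\mathsf D^3(\lambda_2+\lambda_1^2),\\
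\mathsf D^3J&=16p_1p_2+144p_0^2p_1+120\lambda_2p_0p_1+24\lambda_1(p_1^2+p_0p_2)\\
&=12(p_1J+p_0\,\mathsf DJ).
\end{aligned} \tag{6}$$

*Step 2: local coordinates.* For $\operatorname{Re}\sigma<0$ let $U(\zeta,\sigma)=\sum_l\mathrm e^{l\zeta+l^2\sigma}$, so that $U_\sigma=U_{\zeta\zeta}$. Let $\Lambda_\sigma=2\pi i\mathbb Z+2\sigma\mathbb Z$. The classical relation between the theta and Weierstrass functions [18, Chs. 20–21] is
$$\partial_\zeta^3\log U=-\wp'(\zeta-\pi i-\sigma;\Lambda_\sigma).$$
For $\Gamma=(\zeta,\sigma,v,\gamma_0,\gamma_1,\gamma_2)$ with $v\neq0$ and $U(\zeta,\sigma)\ne0$, consider the functions
$$W(z)=\mathrm e^{\gamma_0+\gamma_1z+\gamma_2z^2}U(\zeta+vz,\sigma),\qquad p(z)=\wp\Big(z+\frac{\zeta-\pi i-\sigma}v;\frac{\Lambda_\sigma}v\Big).$$
They satisfy $(\log W)'''=-p'$ and $p'''=12pp'$. Hence $\partial_z$ acts as $\mathsf D$ on the tuple $(W,(\log W)',(\log W)'',p,p',p'')$. Let $\Phi(\Gamma)$ be this tuple at $z=0$. The map $\Phi$ is holomorphic and $2\pi i$-periodic in $\zeta$ and in $\sigma$.

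It is also locally injective. The invariants $g_2=12p_0^2-2p_2$ and $g_3=4p_0^3-g_2p_0-p_1^2$ determine the lattice. They therefore locally determine its basis $(2\pi i/v,2\sigma/v)$. The pair $(p_0,p_1)$ determines the argument of $\wp$ modulo the lattice, and so locally determines $\zeta$. Then $\lambda_2,\lambda_1,W$ determine $\gamma_2,\gamma_1,\mathrm e^{\gamma_0}$. A locally injective holomorphic map between spaces of equal dimension is locally biholomorphic.

*Step 3: the flow in these coordinates.* We claim that $\Phi$ carries
$$\begin{aligned}
\dot\zeta&=iv(\omega_M+2\omega_N\gamma_1),&\dot\gamma_0&=i\omega_M\gamma_1+i\omega_N(2\gamma_2+\gamma_1^2),\\
\dot\sigma&=i\omega_Nv^2,&\dot\gamma_1&=2i\gamma_2(\omega_M+2\omega_N\gamma_1),\\
\dot v&=4i\omega_N\gamma_2v,&\dot\gamma_2&=4i\omega_N\gamma_2^2
\end{aligned} \tag{7}$$
to $V$. The coefficient of $i\omega_M$ in (7) generates translation of $W$ and $p$ in $z$, so it is carried to $\mathsf D$.

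Along the coefficient of $i\omega_N$, the identity $U_\sigma=U_{\zeta\zeta}$ gives $\partial_tW=W''$. Thus $\partial_t\log W=\lambda_2+\lambda_1^2$, which gives the first three components of $\mathsf H$. Differentiating three times in $z$ and using (6), we get $\partial_tp'=J'$. Hence $\partial_tp=J+c$ with $c$ independent of $z$. Differentiating $p'''=12pp'$ in $t$ gives $J'''=12(J+c)p'+12pJ'$, and (6) forces $c=0$. This proves the claim.

Put $\Gamma^*(\varphi)=(iM\cdot\varphi,\ -\log4+iN\cdot\varphi,\ 1,0,0,0)$. At these points $|U-1|<1$, so $U\neq0$. By periodicity, $X^*=\Phi\circ\Gamma^*$ is defined on $\mathbb T^r$. Since $\Gamma^*(\varphi+t\omega)$ solves (7), property (i) holds.

*Step 4: rigidity.* By periodicity and compactness, there are $\epsilon\in(0,\frac12)$ and $\delta>0$ such that the following holds for every $\varphi$. The map $\Phi$ is biholomorphic on the $2\epsilon$-ball about $\Gamma^*(\varphi)$, and the image of the $\epsilon$-ball contains the closed $\delta$-ball about $\Phi(\Gamma^*(\varphi))$. A solution as in (ii) therefore lifts to a solution of (7) that stays within $\epsilon$ of $\Gamma^*(\varphi+t\omega)$.

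From (7), $v(t)=v(0)/(1-4i\omega_N\gamma_2(0)t)$. Since $|v-1|<\frac12$ for all $t\ge0$, we get $\gamma_2\equiv0$, and then $v,\gamma_1$ are constant. The deviation of $\sigma$ grows at rate $i\omega_N(v^2-1)$, so $v=1$. The deviation of $\zeta$ then grows at rate $2i\omega_N\gamma_1$, so $\gamma_1=0$. Consequently
$$W(t)=\sum_l\mathrm e^{\gamma_0+l\zeta_0+l^2\sigma_0}\,4^{-l^2}\xi(t)^{lM+l^2N}$$
with constants $\gamma_0,\zeta_0,\sigma_0$ of modulus less than $\frac12$. The frequencies in this absolutely convergent series are distinct. The three averages give $\mathrm e^{\gamma_0}=\mathrm e^{\sigma_0\pm\zeta_0}=1$. Since
$$l\zeta_0+l^2\sigma_0=\tfrac{l^2+l}2(\sigma_0+\zeta_0)+\tfrac{l^2-l}2(\sigma_0-\zeta_0),$$
all the exponential factors equal $1$. ∎

### B. The Counter

An integrator can stay bounded only if its input has zero average. This lets boundedness enforce the hypotheses of Lemma 2.

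**Proposition 1.** Given (3), there are polynomial vector fields $F_k=F^0+kF^1$ on a fixed Euclidean space with closed unit ball $\mathbb B$, a conserved complex coordinate $c$, and a constant $R\ge3^q$ such that, for every $k\in\mathbb N$:

(i) every solution that stays in $\mathbb B$ for all $t\ge0$ has $|c|=a_k/R$;

(ii) some solution stays in $\frac12\mathbb B$ for all $t\ge0$;

(iii) some solution with $c=0$ stays in $\frac12\mathbb B$ as long as $a_kt\le1$.

*Proof:* Apply Lemma 2 to each pair $(M_j,N_j)$ to obtain $V_j,X_j^*,\Theta_j$ and a common rational $\delta$. Take states $\xi_0\in\mathbb C$, $\xi\in\mathbb C^r$, $X=(X_1,\dots,X_q)$ and $\tilde c\in\mathbb C$, with
$$\dot\xi_0=ik\xi_0,\qquad\dot\xi_j=i\omega_j\xi_j,\qquad\dot X_j=V_j(X_j),\qquad\dot{\tilde c}=0 .$$
Let $W_j$ be the first component of $X_j$. Add one integrator for each of the inputs
$$\begin{gathered}
|\xi_j|^2-1\quad(0\le j\le r),\\
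W_j\,\xi^{-lM_j-l^2N_j}-4^{-l^2}\quad(1\le j\le q,\ l=0,\pm1),\\
\bar\xi_0\,\xi^{M_0}W_1\cdots W_q-\tilde c .
\end{gathered} \tag{8}$$
Choose a polynomial map $Q(\xi,\bar\xi)$ with Gaussian rational coefficients and $|Q-(X_1^*,\dots,X_q^*)|\le\delta/8$ on $\mathbb T^r$. The final coordinates are $2(X-Q)/\delta$, together with all other states divided by an integer $R$. In particular $c=\tilde c/R$. This change of coordinates is a polynomial automorphism independent of $k$.

For a solution that stays in $\mathbb B$, all inputs (8) have zero average. Thus $|\xi_j|=1$, and $|X_j-X_j^*(\xi)|\le\delta$. Lemma 2 gives $W_j=\Theta_j(\xi)$, so the last input is
$$\bar\xi_0\sum_{\alpha\in\mathbb Z^q}4^{-|\alpha|^2}\xi^{M(\alpha)}-\tilde c, \tag{9}$$
where $M(\alpha)$ is the left side of (3). The term $\alpha$ has frequency $(M(\alpha)-k\mathsf e_1)\cdot\omega$, which vanishes exactly when $\alpha$ solves (3). Hence $\tilde c=a_k\bar\xi_0\xi_1^k$, proving (i).

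For (ii), start from $\xi_j=1$, $X_j=X_j^*(\xi)$, $\tilde c=a_k\le3^q$ and zero integrator states. The nonzero frequencies in (9) have modulus $\gtrsim(1+|\alpha|^2)^{1-r}$, uniformly in $k$. Indeed, a frequency of modulus below $1$ requires $k\lesssim1+|\alpha|^2$, and then (5) applies. Termwise integration bounds the last integrator uniformly in $t$ and $k$. The other integrators are bounded in the same way.

For (iii), start instead from $\tilde c=0$. This only adds $a_kt\le1$ to the last integrator. In both cases $|2(X-Q)/\delta|\le\frac14$, and a large fixed $R\ge 3^q$ keeps the norm of the remaining coordinates below $\frac14$. ∎

To make $\mathbb B$ invariant, we slow the flow down:
$$\dot u=k^{-1}\rho(u)F_k(u),\qquad\rho(u)=1-|u|^2. \tag{10}$$
A solution of (10) is a solution of $F_k$ evaluated at time $k^{-1}\int_0^t\rho\le t$. Put $\chi(u)=|c|^2$ and $\chi_k=(a_k/R)^2$. By Proposition 1(i), every solution of (10) in $\mathbb B$ satisfies
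$$\chi\equiv\chi_k\qquad\text{or}\qquad\int_0^\infty\rho(u(t))\,\mathrm dt<\infty. \tag{11}$$
By (4),
$$R^{-2}16^{-\mu(k)}\le\chi_k\le4^{-\mu(k)}. \tag{12}$$

## IV. Lower Bounds on Observer Order and Transient

### A. Order and Sample Size

**Theorem 1** (Least order of a linear observer). Let $\mathcal R\subseteq\mathbb N$ be c.e., with $\mu$ as in Section II-B. There are polynomial systems $f_k=f^0+f^1/k$, $k\in\mathbb N$, on one region $\mathbb X$, with all coordinates measured except one, $x_0$, such that:

(i) The state $x_0$ is a fixed polynomial in $(y,\dot y)$. Moreover, a fixed polynomial $g_0$ satisfies $|g_0(y(t))-x_0(t)|\le\mathrm e^{-t}$.

(ii) If $k\notin\mathcal R$, every linear observer, of finite order or not, has error greater than $1/10$.

(iii) If $k\in\mathcal R$ and $0<\varepsilon\le1/10$, the least order $n_k(\varepsilon)$ of a linear observer with error at most $\varepsilon$ satisfies
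$$\tfrac14\,\mu(k)\ \le\ n_k(\varepsilon)\ \le\ c_*\big(\mu(k)+\log(1/\varepsilon)\big),$$
where $c_*$ is independent of $k$ and $\varepsilon$.

*Proof: Construction.* Let $u\in\mathbb B$ follow (10). Add constant states $\nu\in[1,2]$ and $b=(b_0,b_1,b_2)\in[-1,1]^3$. Add an oscillator $\dot\zeta=i\nu\zeta$ with $|\zeta|\le1$, and states $v\in[-1,1]^3$ with
$$\dot v_0=-v_0,\qquad\dot v_1=-v_1+v_0,\qquad\dot v_2=-v_2 .$$
Define
$$g_0=b_0\rho(u)\operatorname{Re}\zeta,\qquad g_1=g_0+b_1\operatorname{Re}\zeta,\qquad g_2=\chi(u)g_0+b_2\operatorname{Re}\zeta^3 .$$
Replace the coordinates $v_j$ by $x_j=g_j+v_j$, and let $\mathbb X$ be the image of the product domain. The output is $y=(u,\nu,b,\zeta,x_1,x_2)$. Statement (i) follows from $x_0=g_0+v_0$, $v_0=\dot v_1+v_1$ and $v_1=x_1-g_1$.

The target $g_0$ is masked in $x_1$ by a signal in the frequency band $[1,2]$. In $x_2$ it is multiplied by $\chi$ and accompanied by a signal in the band $[3,6]$. We show that a linear observer must separate these bands.

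*Lower bound.* Take a linear observer with error at most $\varepsilon\le1/10$. Let $\mathcal G_1,\mathcal G_2$ be its filters from $x_1,x_2$ to $\hat x_0$, including feedthrough. Fix $v=0$ and the solution $u$ given by Proposition 1(ii). On it, $\chi=\chi_k$ and $\rho\ge\frac34$.

Add the errors of the four trajectories with data $(\sigma b,\sigma'\zeta)$, $\sigma,\sigma'=\pm1$, using weights $\sigma\sigma'/4$. The contributions of $w,u,\nu,b,\zeta$ cancel. Each $g_j$ is odd in both $b$ and $\zeta$, so
$$\|\mathcal G_1g_1+\mathcal G_2g_2-g_0\|_{\rm av}\le\varepsilon .$$
Take $b$ to be each standard basis vector, and combine the cases $\zeta(0)=1$ and $\zeta(0)=-i$. For every $\nu\in[1,2]$, each of the signals
$$\mathcal G_1\mathrm e^{i\nu t},\qquad\mathcal G_2\mathrm e^{3i\nu t},\qquad(\mathcal G_1+\chi_k\mathcal G_2-1)(\rho\,\mathrm e^{i\nu t}) \tag{13}$$
then has seminorm at most $2\varepsilon$.

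If $\|e\|_{\rm av}<\infty$, the Laplace transform $\tilde e$ is holomorphic on the open right half-plane. The Cauchy–Schwarz inequality and the comparison of Abel and Cesàro means give
$$\limsup_{\delta\downarrow0}\delta\,|\tilde e(\delta+i\nu')|\le\|e\|_{\rm av}\qquad(\nu'\in\mathbb R).$$
The first two signals in (13) show that the transfer functions $\tilde G_1,\tilde G_2$ extend holomorphically to that half-plane. Since $\delta\tilde\rho(\delta)\ge\frac34$, we obtain, as $\delta\downarrow0$,
$$\begin{gathered}
\limsup|\tilde G_1(\delta+i\nu)|\le2\varepsilon,\qquad\limsup|\tilde G_2(\delta+3i\nu)|\le2\varepsilon,\\
\limsup|(\tilde G_1+\chi_k\tilde G_2-1)(\delta+i\nu)|\le3\varepsilon .
\end{gathered}$$
Therefore $\liminf\chi_k|\tilde G_2(\delta+i\nu)|\ge\frac12$. This is impossible if $\chi_k=0$, which proves (ii).

If the order is $n$, write $\tilde G_2(i\nu)=\pi_1(\nu)/\pi_2(\nu)$ with polynomials of degree at most $n$. The bounds above give
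$$|\pi_2|\le2\chi_k|\pi_1|\ \text{ on }[1,2],\qquad2|\pi_1|\le|\pi_2|\ \text{ on }[3,6].$$
Chebyshev's growth inequality states that $|\pi(t)|\le(2|t|)^n\max_{[-1,1]}|\pi|$ for real $|t|\ge1$ and $\deg\pi\le n$. Rescaling it to the two bands yields
$$\max_{[1,2]}|\pi_2|\le2\chi_k\big(\tfrac{14}3\big)^n\max_{[3,6]}|\pi_1|\le\chi_k\big(\tfrac{14}3\big)^n18^n\max_{[1,2]}|\pi_2| .$$
By (12), $84^n\ge4^{\mu(k)}$, and hence $n\ge\mu(k)/4$.

*Upper bound.* The map $\lambda\mapsto1/(1+\lambda)$ sends $\pm i[1,2]$ and $\pm i[3,6]$ to four disjoint arcs with connected complement. By Runge's theorem and conjugation symmetry, some real polynomial $\psi_0$ in $1/(1+\lambda)$ is within $\frac18$ of $1$ on $\pm i[1,2]$ and within $\frac18$ of $0$ on $\pm i[3,6]$. The polynomial
$$B_l(z)=\sum_{j=l+1}^{2l+1}\binom{2l+1}jz^j(1-z)^{2l+1-j}$$
satisfies $1-B_l(z)=B_l(1-z)$, and $|B_l(z)|\le(9/16)^l$ for $|z|\le\frac18$. Thus $\psi=B_l(\psi_0)$ is a stable filter of order $O(l)$ that approximates the same two values within $(9/16)^l$.

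Copy the measured coordinates and set $\hat x_0=x_1+\psi[x_2/\chi_k-x_1]$. Up to exponentially decaying terms,
$$\hat x_0-x_0=\psi\big[(\chi/\chi_k-1)g_0\big]+(1-\psi)\big[b_1\operatorname{Re}\zeta\big]+\chi_k^{-1}\psi\big[b_2\operatorname{Re}\zeta^3\big].$$
By (11), the first term is square integrable on every trajectory. The error is therefore at most $2(9/16)^l/\chi_k$. By (12), this is at most $\varepsilon$ for some $l\lesssim\mu(k)+\log(1/\varepsilon)$. ∎

**Corollary 1.** Let $\mathcal R$ be the halting set. For every computable $B:\mathbb N\to\mathbb N$, some system $f_k$ admits arbitrarily accurate finite-order linear observers, while every observer of the form in [1] learned from at most $B(k)$ trajectories has error greater than $1/10$. This holds for all kernels, samples and tuning parameters.

*Proof:* Choose $k\in\mathcal R$ with $\mu(k)>4B(k)$ and apply Theorem 1(iii). ∎

*Remark 1:* The region is fixed and the family $f_k$ is bounded in every $C^j(\mathbb X)$, so the required order is not explained by large coefficients or poor smoothness. These systems are not exponentially stable. Corollary 1 thus limits extensions of [1, Th. 6] and does not contradict it.

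### B. Exponential Detectability and the Transient

**Theorem 2** (Undecidability of $\mathsf{KED}$). Let $\mathcal R\subseteq\mathbb N$ be c.e. There is a region $\mathbb X\subset\mathbb R^d$ such that, for every integer $s>d/2$, there is a computable family of polynomial systems $(f_k,h_k)$ on $\mathbb X$ with the following properties.

(i) Each $h_k$ is an embedding.

(ii) The system is $\mathsf{KED}$ on $H^s(\mathbb X)$ if $k\in\mathcal R$, and is not $\mathsf{KD}$ otherwise.

(iii) For every linear observer and every finite $\theta\in(0,3^{-q}2^{\mu(k)}]$,
$$\sup_{x(0)\in\mathbb X}\frac1\theta\int_0^\theta|\hat x-x|^2\,\mathrm dt\ge\frac1{16}.$$

*Proof:* Let $u$ follow (10) on the ball $\mathbb B\cap\{c=0\}$, regarded as a region of the subspace $\{c=0\}$. Add a constant state $b\in\mathbb R^2$ with $1\le|b|\le2$, and a state $v\in[0,1]$ with
$$\dot v=\gamma v\big(4\rho(u)(1-v)-1\big).$$
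Here $\gamma=s\Lambda+1$, where the integer $\Lambda\ge1$ bounds the Jacobian of (10) on the ball for all $k$. Write $x'=(u,b)$ and measure $y=(x'+\dot x',\ x',\ vb)$, with $\dot x'$ expressed through the vector field. Then (i) is clear.

Take $u$ from Proposition 1(iii) and $v(0)=\frac12$. As long as $a_kt\le1$, we have $\rho\ge\frac34$ and hence $v\ge\frac12$. Give the two trajectories $(u,\pm b,v)$ weight $\frac14$, and the two trajectories $(u,\pm b,0)$ weight $-\frac14$. The weighted outputs cancel, and so do the weighted estimates. The weighted state has last component $v/2\ge\frac14$. The mean of the four squared errors is therefore at least $\frac1{16}$ at each such time, and (4) gives (iii). If $a_k=0$, the same combination of kernel functions violates $\mathsf{KD}$.

Now let $k\in\mathcal R$. By Proposition 1(i), every solution of $F_k$ with $c=0$ leaves $\mathbb B$. Compactness and continuous dependence bound the exit times uniformly. Hence $\int_0^\infty\rho\,\mathrm dt$ is bounded uniformly over initial states. With $I(t)=\gamma\int_0^t(4\rho-1)$, we have $\mathrm e^{I(t)}\lesssim\mathrm e^{-\gamma t}$ and
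$$v(t)=\frac{v(0)\,\mathrm e^{I(t)}}{1+4\gamma v(0)\int_0^t\rho\,\mathrm e^{I}} .$$
By Gronwall's inequality and induction, the derivatives of order $j\ge1$ of $u(t)$ and $I(t)$ in the initial state are $O(\mathrm e^{j\Lambda t})$. So $\mathrm e^I$ and $\rho\,\mathrm e^I$ are $O(\mathrm e^{-t})$ in $C^s$. The denominator is at least $1$ and is bounded in $C^s$. Writing $E=(E',E_v)$, we conclude that $\|E_vT^t\|=\|K^tv\|_{H^s}\lesssim\mathrm e^{-t}$.

Choose $L'$ with $E'L'=I$ whose columns are finite combinations of kernel functions at points of the face $\{v=0\}$. This is possible because those points span the $x'$-space. Apply $L'$ to the first output block and zero gain to the others. On $\mathcal D(A)$,
$$E'(A-LC)=E'A-(E'+E'A)=-E',$$
so $E'\check T^t=\mathrm e^{-t}E'$. The face is invariant, so $E_vT^tL=0$, and variation of constants gives $E_v\check T^t=E_vT^t$. Thus $\|E\check T^t\|\lesssim\mathrm e^{-t}$. ∎

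*Remark 2:* For $k\in\mathcal R$, a bound $\varepsilon+B/\theta$ on the mean squared error, valid for all initial states and all $\theta$ with $\varepsilon\le1/32$, requires $B\ge3^{-q}2^{\mu(k)}/32$. So $B$ has no computable bound on $\mathsf{KED}$ systems, even when the decay rate is known to be at least $1$.

## V. Complexity of the Operator Lyapunov Inequality

### A. Lower Bound

The systems in this subsection are uncoupled harmonic oscillators written in rational coordinates.

**Theorem 3.** Let $\mathcal R\subseteq\mathbb N^2$ be c.e. There are computable families $\mathcal S_{k,0}$ and $\mathcal S_{k,1}$ of rational systems, of fixed dimension and bounded degree, with $f(0)=0$ and $y=x_1$. All are observable and satisfy the rank condition of [5] everywhere. For $Z=H^s$ or $\mathring H^s$ and every integer $s>d/2$:

(i) For $\mathcal S_{k,0}$, each of $\mathsf{KAO}_\tau$, $\mathsf{KD}$ and $\mathsf{KSD}$ holds if and only if $\mathcal R_k$ is empty.

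(ii) Every $\mathcal S_{k,1}$ is $\mathsf{KAO}_\tau$, but (2) is feasible if and only if $\mathcal R_k$ is finite. The same equivalence holds for the convex relaxation. In the feasible case one can take $P\succeq I$.

*Proof: Construction.* Take $p_k$ from (F2). There is an integer $B\ge1$, independent of $k$, with $p_k(\alpha)^2\lesssim B^{|\alpha|_1}$. Implied constants may now depend on $k$. Put $\varrho=1/(2B)$ and, for $\epsilon\in\{0,1\}$,
$$h_\alpha=p_k(\alpha)^2+\epsilon\,\varrho^{2|\alpha|_1},\qquad\alpha\in\mathbb N^q .$$
Let $\dot\xi_j=i\omega_j\xi_j$ on $|\xi_j|\le\varrho$, where $\omega_j=2^{j/(q+1)}$ and $0\le j\le q$. The state of $\mathcal S_{k,\epsilon}$ is $x=(x_1,x_2,\xi_1,\dots,\xi_q)$, with
$$x_1=\operatorname{Re}\Big(\sum_{j=0}^q\xi_j+\sum_{\alpha\in\mathbb N^q}h_\alpha\xi^\alpha\Big),\qquad x_2=\operatorname{Im}\xi_0+\operatorname{Re}\sum_{\alpha\in\mathbb N^q}\xi^\alpha .$$
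The two series involve only $\xi_1,\dots,\xi_q$ and converge for $|\xi_j|<2\varrho$. They are rational of bounded degree, being finite combinations of products of series $\sum_ll^j(a\xi)^l$. Thus $\xi\mapsto x$ is a triangular rational diffeomorphism with rational inverse. The region is the image of the polydisc.

Both series are divisible by $\xi_1$. In real coordinates, $x$ is therefore obtained from $\xi$ by a smooth unitriangular matrix. It follows that $H^s$ and $\mathring H^s$ are the same in both coordinate systems, up to equivalent norms. In particular, rotations of the polydisc act on $Z$ as a uniformly bounded group. Averaging $\|\eta\|^2$ over their adjoints gives a bounded coercive quadratic form $\mathcal N(\eta)$ conserved by $T^t$.

*Modes.* Let $\mathcal A\subset\mathbb Z^{q+1}$ consist of the standard basis vectors, the set $\{0\}\times\mathbb N^q$, and their negatives. Write
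$$x=\sum_{\alpha\in\mathcal A}X_\alpha\xi^\alpha,\qquad y=\sum_{\alpha\in\mathcal A}y_\alpha\xi^\alpha .$$
Then $y_{\pm\alpha}=\frac12$ on the basis vectors, $y_{\pm\alpha}=h_\alpha/2$ on $\mathbb N^q$, and $|X_\alpha|\le1+y_\alpha$. For $\eta\in Z$ put $\eta_\alpha=\langle\xi^\alpha,\eta\rangle$, extending the pairing complex linearly. Since $\|\xi^\alpha\|_Z\lesssim|\alpha|_1^s\varrho^{|\alpha|_1}$,
$$(T^t\eta)_\alpha=\mathrm e^{it\alpha\cdot\omega}\eta_\alpha,\qquad(1+y_\alpha)|\eta_\alpha|\lesssim|\alpha|_1^s\,2^{-|\alpha|_1}\|\eta\| . \tag{14}$$
Hence $CT^t\eta=\sum y_\alpha\eta_\alpha\mathrm e^{it\alpha\cdot\omega}$ is analytic in $t$ and has distinct frequencies. If it vanishes on an interval, every $y_\alpha\eta_\alpha$ vanishes. So $\mathsf{KAO}_\tau$ holds whenever all $h_\alpha>0$.

On an actual trajectory, $y(t)$ is analytic and its coefficient at frequency $\omega_j$ is $\xi_j(0)/2$. This proves ordinary observability. The same argument for the derivative of $y(t)$ in the initial state proves the rank condition.

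*Sufficiency.* Suppose $\inf h_\alpha>0$. Since $p_k$ is integer-valued, this holds if $\mathcal R_k$ is empty, or if $\epsilon=1$ and $\mathcal R_k$ is finite. Put
$$\upsilon_\alpha=\frac{|X_\alpha|^2}{2y_\alpha}\lesssim1+y_\alpha,\qquad Y^*\eta=\sum_\alpha\upsilon_\alpha\eta_\alpha .$$
By (14), $Y$ is bounded, and
$$2(Y^*\eta)(C\eta)-|E\eta|^2=\sum_{\alpha,\beta}b_{\alpha\beta}\,\eta_\alpha\bar\eta_\beta,\qquad b_{\alpha\beta}=\upsilon_\alpha y_\beta+y_\alpha\upsilon_\beta-X_\alpha\cdot\bar X_\beta .$$
The matrix $b$ is Hermitian with zero diagonal. By (5) and (14),
$$\mathcal Q(\eta)=\sum_{\alpha\ne\beta}\frac{b_{\alpha\beta}}{i(\alpha-\beta)\cdot\omega}\,\eta_\alpha\bar\eta_\beta$$
is a bounded real quadratic form. Its derivative along $T^t$ is the preceding sum. Define $P$ by $\langle\eta,P\eta\rangle=\mathcal Q(\eta)+a\,\mathcal N(\eta)$, with $a$ so large that $P\succeq I$. Then (2) holds with equality, and $L=P^{-1}Y$ is bounded.

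For this gain, $\check T^t$ is bounded and $E\check T^t\eta$ is square integrable. Orbits of a bounded strongly continuous semigroup are uniformly continuous. Hence $E\check T^t\eta\to0$, which is $\mathsf{KSD}$.

*Necessity.* For $\alpha\in\{0\}\times\mathbb N^q$, let
$$\eta=\int_{\mathbb T^{q+1}}\cos(\alpha\cdot\varphi)\,\kappa_{x(\varrho\mathrm e^{i\varphi})}\,\mathrm d\varphi,$$
with normalized Haar measure. The orbit $T^t\eta$ is periodic and differentiable, and its norm is at most $\sup_x\|\kappa_x\|$. The second component of $ET^t\eta$ is $\frac12\varrho^{|\alpha|_1}\cos(t\alpha\cdot\omega)$, and $CT^t\eta$ is $h_\alpha$ times this function. If $h_\alpha=0$, then $\eta$ violates $\mathsf{KAO}_\tau$ and $\mathsf{KD}$. This completes (i).

Finally, suppose (2) holds with any bounded self-adjoint $P$ and bounded $Y$. Averaging it over one period of this orbit eliminates $P$ and gives
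$$\tfrac18\varrho^{2|\alpha|_1}\le\|Y\|\,\sup_x\|\kappa_x\|\;h_\alpha\varrho^{|\alpha|_1}.$$
Thus $h_\alpha\gtrsim\varrho^{|\alpha|_1}$. At a zero of $p_k$ we have $h_\alpha\le\varrho^{2|\alpha|_1}$, so there are only finitely many zeros. This proves (ii). ∎

### B. A Matching Upper Bound

**Proposition 2.** For the systems of Section II and $Z=H^s(\mathbb X)$, feasibility of (2) is a $\Sigma^0_2$ condition.

*Proof:* Feasibility is equivalent to the existence of an integer $B$ and a gain $L$, with columns of norm at most $B$, such that
$$\int_0^\theta|E\check T^t\eta|^2\,\mathrm dt\le B\|\eta\|^2\qquad(\theta\in\mathbb N,\ \eta\in Z). \tag{15}$$
In one direction, integrate (2). In the other, take $P=\int_0^\infty\check T^{t*}E^*E\check T^t\,\mathrm dt$.

Use the integral norm on $H^s$. Polynomials are dense, and their integrals over $\mathbb X$ are computable. Orthonormalizing the monomials gives a computable basis. The flow and its derivatives are computable, so the curves $K^te_j$ and $K^th_j$ are computable in $Z$, uniformly on bounded time intervals.

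Encode $L$ by its basis coefficients. For fixed $B$, the admissible gains form an effectively closed subset of the compact cube $[-B,B]^{\mathbb N\times m}$. On a bounded time interval, $ET^tL$ and $CT^tL$ can be computed to any accuracy from finitely many coefficients. The same is then true of $E\check T^t\eta$ for a finite rational combination $\eta$ of basis vectors. To see this, apply $C$ to
$$\check T^t\eta=T^t\eta-\int_0^tT^{t-t'}LC\check T^{t'}\eta\,\mathrm dt',$$
solve the resulting Volterra equation, and then apply $E$.

The gains that violate (15) thus form an effectively open set. If every admissible gain does so, a finite subcover is eventually found. Failure for a given $B$ is therefore c.e., and feasibility is $\Sigma^0_2$. ∎

**Corollary 2.** For observable rational systems with one measured state, $\mathsf{KAO}_\tau$, $\mathsf{KD}$ and $\mathsf{KSD}$ are undecidable, and feasibility of (2) on $H^s$ is $\Sigma^0_2$-complete. No algorithm, given such a system, produces verdicts $V_1,V_2,\dots$ that are always eventually correct about feasibility of (2), or of its convex relaxation, on $H^s$ or on $\mathring H^s$.

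*Proof:* Combine Theorem 3, Proposition 2 and (F3). ∎

*Remark 3:* Random sampling does not help. Suppose each stage uses fair coins and halts almost surely, and all sufficiently late stages are correct with probability at least $2/3$. Computing the acceptance probability of each stage to within $1/7$ would give deterministic verdicts that are eventually correct. Trajectory data can be simulated from the model, so this covers computable tests based on sampled semidefinite programs of growing size.

## VI. Discussions and Conclusions

The guarantees for Koopman–Luenberger observers cannot be made effective from qualitative assumptions of the kinds considered here. Existence of accurate linear observers gives no computable sample size, and exponential detectability gives no computable transient. Feasibility of the Lyapunov inequality cannot be decided even in the limit. An effective theory must restrict the class of systems or take quantitative certificates as input.

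The results also bear on the comparison with geometric observability proposed in [1]. Theorem 3 rules out an algorithmic rank test for $\mathsf{KAO}_\tau$ on rational systems. In Theorem 1, a memoryless polynomial estimator converges exponentially, while a linear observer needs an uncomputably large number of states.

These are worst-case statements. The dimensions come from universal Diophantine equations and are large. The lower bound of Theorem 1 uses special trajectories and says nothing about typical initial states. Theorem 2 uses nonlinear outputs, and Theorem 3 uses rational vector fields. We have not settled whether $\Sigma^0_2$-completeness persists for polynomial vector fields, or whether Koopman exact observability is decidable.
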